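# Exact Channel Assignment for Low-latency Federated Learning: Near-Linear under Identical Fading, Triangle-Hard under Link-Dependent Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** In synchronous federated learning (FL) with participation guarantees, a base station assigns $J$ channels to $J$ of $M$ gateways in every round. It trades the delay of the slowest selected gateway against the sum of the selected virtual queues. Deng et al. solve this step locally by repeating an $O(M^3)$ Hungarian computation, although their latency guarantee presumes a global optimum. We determine how far this step can be improved under fading. A single algorithm finds the global optimum for every delay matrix. Its expected time is $\tilde O(MJ)$ when links fade independently and the channels of each gateway are identically distributed. It is $\tilde O(MJ^2)$ under independent Rayleigh fading with arbitrary means of polynomially bounded spread. The first bound is optimal up to logarithms for $M\ge 2J$. Under the Boolean matrix multiplication hypothesis, no combinatorial algorithm improves the second by a power of $J$, even with only two interference levels. The analysis rests on a tight count of Pareto points. If delays are independent and each gateway has at most $D$ delay distributions, the largest possible expected number of Pareto points is $\Theta(MD\ln(eJ/D))$ for $M\ge15J$.

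## I. Introduction

Federated learning lets industrial devices train a shared model while their data stay on the shop floor. A synchronous round ends only when its slowest participant reports, so a scheduler prefers fast participants. It must also select every participant often enough for the model to reflect all of the data.

Deng et al. [1] study this conflict in a network where a deep neural network (DNN) is partitioned between devices and gateways. Their dynamic device scheduling and resource allocation (DDSRA) algorithm uses Lyapunov optimization [2] to turn participation requirements into virtual queues. In each round it first computes a delay for every gateway–channel pair. It then seeks an assignment minimizing $V$ times the largest selected delay minus the sum of the selected queues. This second stage costs $O(M^3)$ per iteration and is claimed to reach a local optimum, whereas the guarantee in [1, Theorem 2] assumes a global one. We ask what the global optimum costs.

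The same objective appears in [3], but with one delay per client, so no matching is involved. General objectives that combine a maximum with a sum are solved by enumerating thresholds [4], [5]. For $M=\Theta(J)$, this means $\Theta(J^2)$ thresholds and $\tilde O(J^4)$ time with augmenting paths. Algebraic dynamic matching [6] lowers the cost per threshold, but we know of no method that makes the total subcubic. Without the queue term, random bottleneck assignment takes expected quadratic time [7]. Smoothed analysis bounds the number of Pareto points when a linear objective is perturbed [8], [9]. Here the randomness lies in the bottleneck objective, and the queues are arbitrary.

The closest lower bound is Dahlgaard's [10] for maintaining a maximum matching under edge insertions; see [11] for related bounds on paths. We borrow his pattern of running one test per phase and then blocking it. His construction fixes the arrival time of individual edges, which fading would randomize. Ours fixes only the time at which a whole gateway becomes available. Unweighted matching is subcubic under such arrivals [12], so the hardness has to come from the queues.

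The contributions are the following.

1. For independent delays with at most $D$ distributions per gateway, the expected number of Pareto points is at most $MD\ln(eJ/D)$. This is tight up to a constant for every $D$ when $M\ge15J$.
2. We give an exact assignment algorithm. Its expected time is $\tilde O(MJ)$ under identical fading (Assumption 1), and $\tilde O(MJ^2)$ under Rayleigh fading of polynomial spread (Assumption 2). It needs no channel statistics.
3. We reduce triangle detection to the assignment problem, using the delay formula of [1], Rayleigh fading and two interference levels. Under the hypothesis of Section II-B, this makes $\tilde O(MJ^2)$ optimal for combinatorial algorithms up to subpolynomial factors.

Section II collects the tools and Section III states the model. Section IV counts Pareto points, Section V presents the algorithm, and Section VI gives the running-time bounds. Section VII concludes. Table I lists the notation, and $\tilde O$ hides powers of $\log M$.

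**Table I. Main notation.**

| Symbol | Meaning |
|---|---|
| $M$, $J$ | Numbers of gateways and channels |
| $Q_m$, $\Lambda_{m,j}$ | Queue of gateway $m$, and its delay on channel $j$ |
| $G_t$ | Graph of the $t$ fastest links |
| $r_k(t)$ | Maximum matching size of gateways $1,\dots,k$ in $G_t$ |
| $K$ | Number of effective steps |

## II. Preliminaries

### A. Matchings

Let $F$ be a bipartite graph whose edges, called links, join gateways to channels. Write $\nu(F)$ for its maximum matching size, and $C(F)$ for the set of channels missed by some maximum matching.

We use two standard facts [13]. A matching is maximum if and only if it has no augmenting path. As a function of the set of gateways, $\nu$ is the rank function of a matroid and hence submodular.

**Lemma 1.**

(a) Adding a gateway raises $\nu(F)$ if and only if the gateway has a link into $C(F)$.

(b) Adding a gateway adds no channel to $C(F)$.

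(c) No gateway of $F$ has exactly one link into $C(F)$.

*Proof.* Part (a) is immediate. By (a), $j\in C(F)$ exactly when a new gateway linked only to $j$ raises $\nu$. Part (b) then follows from submodularity.

For (c), let $m$ be linked to $j\in C(F)$, and take a maximum matching that misses $j$. It matches $m$ to some $j'\ne j$. Moving $m$ to $j$ shows that $j'\in C(F)$. ∎

### B. Triangle Detection

The *Boolean matrix multiplication (BMM) hypothesis* states that, for every $\epsilon>0$, no combinatorial algorithm detects a triangle in an $N$-vertex graph in expected time $O(N^{3-\epsilon})$ with bounded error [14]. As usual, "combinatorial" is an informal term that excludes fast matrix multiplication. The best combinatorial bound known is $N^3/2^{\Omega(\sqrt{\log N})}$ [15].

Throughout, operations on real numbers and random sampling have unit cost.

## III. System Model

### A. Delay and Fading Model

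Consider one round with $M\ge2$ gateways and $J\le M$ channels. Let $X_{m,j}$ and $Y_{m,j}$ be the uplink and downlink signal-to-interference-plus-noise ratios of link $(m,j)$ at full power. The first stage of DDSRA chooses partition points, frequencies and transmit power, and returns

$$\Lambda_{m,j}=\Phi_m(X_{m,j},Y_{m,j})\in[0,\infty].$$

The value $\infty$ marks an infeasible link. We take this stage as given and allow any measurable functions $\Phi_m$. With unlimited energy and memory and equal bandwidths, the formula of [1] becomes

$$\Lambda_{m,j}=c_m+\frac{\gamma}{\log_2(1+X_{m,j})}+\frac{\gamma}{\log_2(1+Y_{m,j})}.\tag{1}$$

Here $\gamma$ is the model size divided by the bandwidth. The training time $c_m>0$ can be set freely through the processor speeds.

Queues and energy arrivals are independent of the current fading, so we treat them as fixed. We study two alternative assumptions.

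**Assumption 1 (identical fading).** The pairs $(X_{m,j},Y_{m,j})$ are independent, and their distribution depends only on $m$.

**Assumption 2 (Rayleigh fading of spread $R$).** All $X_{m,j}$ and $Y_{m,j}$ are independent exponential variables. For each gateway, the uplink means lie within a factor $R$ of one another, and so do the downlink means.

The channel model of [1] satisfies Assumption 1 when interference is independent across links and identically distributed across each gateway's channels. It satisfies Assumption 2 once the interference powers are fixed.

### B. Problem Formulation

A *schedule* $\pi$ is a matching of finite-delay links that covers all channels. Its *latency* $\tau(\pi)$ is its largest delay. Its *weight* $W(\pi)$ is the sum of the queues of its gateways. For $V>0$, the assignment stage of DDSRA is

$$\mathbf{P1}:\quad\min_\pi\; V\tau(\pi)-W(\pi).$$

A pair $(\tau(\pi),W(\pi))$ is a *Pareto point* if no schedule improves one coordinate without worsening the other.

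DDSRA alternates between maximizing the weight under a delay threshold and resetting the threshold to the resulting latency. Every Pareto point is a fixed point of this alternation, whatever its value in **P1**.

## IV. Number of Pareto Points

Index the gateways so that $Q_1\ge\dots\ge Q_M\ge Q_{M+1}:=0$. Sort the finite-delay links as $e_1,\dots,e_E$ by increasing delay, breaking ties uniformly at random. Let $G_t$ consist of the first $t$ links.

For a graph or matching, the suffix $[k]$ denotes its restriction to gateways $1,\dots,k$. Put $r_k(t)=\nu(G_t[k])$. Every matching $\pi$ in $G_t$ satisfies

$$W(\pi)=\sum_{k=1}^M(Q_k-Q_{k+1})\,|\pi[k]|\le\sum_{k=1}^M(Q_k-Q_{k+1})\,r_k(t).\tag{2}$$

Call $\pi$ *greedy at $t$* if $|\pi[k]|=r_k(t)$ for all $k$. Such a matching exists by the matroid greedy algorithm. It attains equality in (2), and it is a schedule whenever $G_t$ contains one.

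Call step $t$ *effective* if $r_k(t)>r_k(t-1)$ for some $k$, and let $K$ count these steps. By (2), there are at most $K$ Pareto points.

**Theorem 1.** Suppose the delays are independent, and those of gateway $m$ follow $D_m$ distinct distributions. Then

$$\mathbb E K\le\sum_{m=1}^M D_m\ln\frac{eJ}{D_m}.$$

Conversely, let $1\le D\le J$ and $M\ge15J$. There are queues and independent delays with all $D_m\le D$ for which the expected number of Pareto points is $\Omega(MD\ln(eJ/D))$.

*Proof.* The proof is in Appendix A. ∎

Thus the worst case has $\Theta(MJ)$ Pareto points. Under identical fading, with general functions $\Phi_m$, the worst expectation is $\Theta(M\ln(eJ))$. Under Assumption 2 all the distributions may differ, but the count remains nearly linear in $M$.

**Theorem 2.** Under Assumption 2,

$$\mathbb EK\le M\ln(eJ)\,(\log_2R+2)^2(\log_2J+3)^2.$$

*Proof.* The proof is in Appendix B. ∎

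## V. Exact Channel Assignment Algorithm

The algorithm keeps a greedy matching and jumps from one effective step to the next.

### A. Testing a Matching

Let $\pi$ be a matching in $G_t$. Let $h(j)$ be the gateway that holds channel $j$. Let $b(j)$ be the smallest index of an unmatched gateway linked to $j$ in $G_t$. Either value is $\infty$ if there is no such gateway.

The *position* of a link is its rank among the links of its own gateway in the sorted order.

The procedure $\mathrm{Search}(\pi,t)$ starts with no channel marked. It runs a level $k$ through the finite values of $b$ and $h$ in increasing order. A gateway is *active* if its index is at most $k$ and it holds a marked channel. Each level has two steps.

1. Mark every unmarked channel $j$ with $b(j)=k$, and make gateway $k$ its parent.
2. While some channel is unmarked and some active gateway has an unscanned link in $G_t$, scan such a link **of smallest position**. If its channel is unmarked, mark it and make the scanning gateway its parent.

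Let $\ell(j)$ be the level at which $j$ is marked, or $\infty$ if it never is. Call $j$ *open* if $\ell(j)<h(j)$. Following parents and held channels backwards gives an alternating path from an unmatched gateway to $j$, called its *parent path*.

**Algorithm 1: Exact channel assignment**

1. Sort the gateways and links. Set $t=0$ and $\pi=\emptyset$.
2. While $\mathrm{Search}(\pi,E)$ finds an open channel:
   - Use bisection to advance $t$ to the first step at which $\mathrm{Search}(\pi,t)$ finds one.
   - Choose an open channel $j$ of that search with the largest $h(j)$, and drop its holder, if any.
   - Move every gateway on the parent path of $j$ to the next channel of the path.
   - Record $\pi$ if it is a schedule.
3. Return the best recorded schedule, or report infeasibility if there is none.

### B. Optimality and Complexity Analysis

**Lemma 2.** On every input, Algorithm 1 solves **P1** and records a schedule for each Pareto point. Its running time is

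$$O\big(MJ\log M+(K+1)(J+S)\log^2M\big),$$

where $S\le J^2$ is the largest number of links scanned in one search.

*Proof.* The proof is in Appendix C. ∎

## VI. Performance Analysis

### A. Expected Running Time

**Theorem 3.** The expected running time of Algorithm 1 is

- $O(MJ\log^5M)$ under Assumption 1;
- $O(MJ^2\log^5M\,\log^2(2R))$ under Assumption 2.

For $M\ge2J$, there is a network satisfying Assumption 1 on which every always-correct algorithm reads $\Omega(MJ)$ delays in expectation.

*Proof.* The proof is in Appendix D. ∎

Under identical fading, the global optimum therefore costs little more than reading the delay matrix.

### B. Lower Bound under Link-Dependent Interference

The next theorem shows that a second distribution per gateway already forces the extra factor $J$, under the BMM hypothesis.

**Theorem 4.** Given a tripartite graph with parts of sizes $rn,n,n$, one can build in time $O(rn^2)$ a network with the following properties.

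- It has $J=3n$, $M=r(5n-1)$, $V=1$, and integer queues of at most $M$.
- Its delays follow (1) under Assumption 2, with two uplink means, one downlink mean, and $R=M^{O(1)}$.
- With probability at least $0.9$, the optimum of **P1** is at most $-3/4$ if the graph has a triangle, and at least $0$ otherwise.

Consequently, fix $\alpha,\epsilon\in(0,1]$ and assume the BMM hypothesis. On these networks with $J=\Theta(M^\alpha)$, no combinatorial algorithm solves **P1** within additive error $1/2$ in expected time $O(MJ^{2-\epsilon})$.

*Proof.* The proof is in Appendix E. ∎

Scaling $V$ and the queues together replaces $1/2$ by any prescribed tolerance. The reduction itself applies to all algorithms. For $M=\Theta(J)$, a near-linear algorithm for these networks would detect triangles in $\tilde O(N^2)$ time.

## VII. Conclusion

The locally optimal assignment stage of DDSRA can be replaced by an exact one. Under identical fading, its expected time is near-linear in the input. Under Rayleigh fading of polynomial spread, it is $\tilde O(MJ^2)$, which is conditionally optimal for combinatorial algorithms. These results take the gateway-level delays as given.

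Two questions remain open. For arbitrary deterministic delays, our bound is $\tilde O(MJ^3)$, a factor $J$ above the lower bound. We also do not know whether fast matrix multiplication helps under Assumption 2.

## Appendix A: Proof of Theorem 1

### Upper bound

We use the classical count of records in a random order [16].

Give each link a key consisting of its delay and an independent uniform tie-breaker. Divide each gateway's links into classes with equal delay distributions, and condition on the set of keys in every class. This fixes the gateway and class of every step. Within each class the channels appear in uniformly random order, independently of all other classes.

Suppose $e_t$ is the $i$-th link of a class of gateway $m$. Condition also on the links of all other gateways, and on the set $I$ of the first $i$ channels in this class. The channel of $e_t$ is then uniform on $I$.

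For $k\ge m$, put $C_k=C(G_t[k]-m)$. These sets are fixed by the conditioning, and they are nested by Lemma 1(b). By Lemma 1(a), step $t$ raises $r_k$ only if its channel is the sole member of $I\cap C_k$. Since the sets are nested, at most one channel of $I$ has this property for any $k$.

Hence step $t$ is effective with probability at most $1/i$. A class of size $s$ contributes at most $1+\ln s$, and concavity gives the bound.

### Lower bound

The degree profile below resembles that of growth codes [17], and its analysis counts stopping sets in the sense of [18].

*Construction.* Set $Q_m=M-m+1$. Call the first $J$ gateways *blockers*, the last $J$ *reserves*, and the others *movers*. Split the channels into $D$ groups, each of size at least $\lfloor J/D\rfloor$.

The delay of a link is the time at which it appears in the following process. All reserve links appear first, so a schedule exists from then on. Each later action takes one time unit. Links that never appear receive a common final time.

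The groups are processed in turn. For a group of size $g$, let $p_1,\dots,p_{12g}$ consist of $11g$ copies of $1/g$, followed by

$$1/g,\ 1/(g-1),\ \dots,\ 1.$$

Each link from a mover to the group has an independent uniform value $U\in[0,1]$. A mover in state $x\ge1$ has the links with $U\le p_x$. A mover in state $0$ has none.

All movers start in state $0$. Repeat the following pass until none remains there.

- The state-$0$ mover of largest index advances to state $1$.
- Each mover of larger index then advances one state, in increasing order of index, unless it is already in state $12g$.

Each advance is one action. After the last pass, $g$ unused blockers receive all links to the group.

The delays are independent, and for each gateway their distribution depends only on the group. In each group, at least $M-14J\ge M/15$ movers pass through all states.

*Successful advances.* Suppose mover $m$ enters state $x$. Let $F$ be the graph between the current group and the movers of smaller index. Those with positive state occupy states $1,\dots,x-1$, one each. The set $C=C(F)$ is independent of the values $U$ of $m$.

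Blockers cover the earlier groups. So $r_m$ equals the number of channels in those groups plus the maximum matching size between movers up to $m$ and the current group.

Call the advance *successful* if it gives $m$ its first link into $C$. A successful advance raises $r_m$ by Lemma 1(a). By (2), it creates a new Pareto point.

The advance to state $1$ succeeds with probability $1-(1-1/g)^g\ge1/2$.

Now consider the advance from $1/(i+1)$ to $1/i$, where $1\le i<g$. Isolated channels belong to $C$, so

$$\mathbb E|C|\ge g\Big(1-\frac1g\Big)^{11g}\prod_{l=i+1}^g\Big(1-\frac1l\Big)\ge4^{-11}i.\tag{3}$$

Fix a set of $c>i$ channels of the group. A mover with link probability $p$ has exactly one link into this set with probability $cp(1-p)^{c-1}$. Over the movers of $F$, these probabilities sum to at least

$$\frac{11c}{e}+\sum_{l=c}^g\Big(\frac cl-\frac{c^2}{l^2}\Big)\ge2c+c\ln\frac gc.$$

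By Lemma 1(c), independence and a union bound,

$$\Pr(|C|=c)\le(eg/c)^c\,e^{-2c-c\ln(g/c)}=e^{-c}.$$

Since $\sum_{c\ge1}ce^{-c}<1$, (3) yields

$$\mathbb E\big[|C|\,\mathbf 1_{|C|\le i}\big]\ge4^{-11}i-1.$$

Given $|C|=c\le i$, the advance succeeds with probability

$$\Big(1-\frac1{i+1}\Big)^c-\Big(1-\frac1i\Big)^c\ge\frac{c}{e\,i(i+1)},$$

by the mean value theorem and $(1-1/i)^{i-1}\ge1/e$.

Sum over $i$. For a mover that passes through all states, the expected number of successes is at least

$$\max\Big\{\frac12,\ \frac{4^{-11}(\ln g-1)-1}{e}\Big\}=\Omega(\ln(eg)).$$

Summing over these movers and the $D$ groups completes the proof. ∎

## Appendix B: Proof of Theorem 2

Consider an exponential variable with mean $\mu$, and put $\mu_0=2^{\lfloor\log_2\mu\rfloor}$. It is distributed as a sum of $\kappa$ independent exponentials of mean $\mu_0$. Here $\kappa\ge1$ is an independent geometric variable with success probability $\mu_0/\mu>1/2$.

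Generate every $X_{m,j}$ and $Y_{m,j}$ in this way, and condition on all the variables $\kappa$. The delays remain independent. For a fixed gateway, the distribution of a delay is determined by its uplink and downlink pairs $(\mu_0,\kappa)$.

In each direction, $\mu_0$ takes at most $\log_2R+2$ values. The largest of the $J$ values of $\kappa$ has expectation at most

$$\sum_{x\ge0}\min\{1,J2^{-x}\}\le\log_2J+3.$$

The two directions are independent, so

$$\mathbb ED_m\le(\log_2R+2)^2(\log_2J+3)^2.$$

Apply Theorem 1 conditionally and take expectations. ∎

## Appendix C: Proof of Lemma 2

*The test.* By construction, $\ell(j)\le k$ exactly when an alternating path in $G_t[k]$ leads from an unmatched gateway to $j$. The channels missed by $\pi[k]$ are those with $h(j)>k$. Hence

$$|\pi[k]|<r_k(t)\iff \ell(j)\le k<h(j)\text{ for some }j.\tag{4}$$

So $\pi$ is greedy at $t$ exactly when no channel is open. Each $r_k(t)$ is nondecreasing in $t$, so bisection finds the next effective step.

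*The update.* Suppose $\pi$ is greedy at $t-1$ but not at $t$. The parent path of an open channel $j$ augments $\pi[\ell(j)]$, so it must contain $e_t$. Parent paths that share a link start at the same gateway. All open channels therefore have a common starting gateway $a$, and $a\le\ell(j)$ for each of them.

Let $p$ be the largest $h(j)$ over open channels. The update adds $a$, and drops $p$ if $p$ is finite. It raises $|\pi[k]|$ by one for $a\le k<p$ and changes no other count.

By (4), this range contains every $k$ with $|\pi[k]|<r_k(t)$. One link raises $r_k$ by at most one, so the new matching is greedy at $t$.

*Optimality.* Take any schedule, and let $e_t$ be its last link. The matching formed at the last effective step up to $t$ is greedy at $t$. It is therefore a recorded schedule, with no larger latency and, by (2), no smaller weight.

*Time.* Sorting costs $O(MJ\log M)$.

For each channel $j$, keep a balanced tree whose leaves are the gateways in index order. Leaf $m$ stores the step number of link $(m,j)$ if that link is finite and $m$ is unmatched. Otherwise it stores $\infty$. Internal nodes store minima.

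Finding $b(j)$ then takes $O(\log M)$ time, and an update of $\pi$ changes at most $2J$ leaves. With the active gateways in a heap keyed by next position, a search takes $O((J+S)\log M)$ time. Only matched gateways scan, so $S\le J^2$. There are $O((K+1)\log M)$ searches. ∎

## Appendix D: Proof of Theorem 3

We first bound the number of scans.

**Lemma 3.** Under Assumption 1, put $\Delta=12J\ln M$. With probability at least $1-2M^{-5}$, every search, for every $t$ and every matching in $G_t$, scans at most $J+\Delta\ln(eJ)$ links.

*Proof.* Condition on each gateway's set of keys, as in Appendix A. This fixes the degree $d_m(t)$ of $m$ in $G_t$. The gateways list their channels in independent uniform orders.

Fix $t$, $k$ and $\theta\in\{1,\dots,J\}$. Fix a set $C$ of $c\ge1$ channels and a set $Z$ of at most $c$ gateways. Call this choice *bad* if

$$\sum_{m\le k,\ m\notin Z}\min\{d_m(t),\theta\}>\Delta$$

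and the first $\min\{d_m(t),\theta\}$ links of every gateway in the sum avoid $C$.

A choice is bad with probability at most $(1-c/J)^\Delta\le M^{-12c}$. There are at most $M^4$ triples $(t,k,\theta)$, at most $M^c$ sets $C$, and at most $M^{2c}$ sets $Z$. So some choice is bad with probability at most

$$\sum_{c\ge1}M^{4-9c}\le2M^{-5}.$$

Suppose no choice is bad. Consider the last time a search is about to scan a link of position $\theta+1$, and let $k$ be the current level. Let $C$ be the set of unmarked channels, which is nonempty, and let $Z$ be their holders.

Each gateway $m\le k$ outside $Z$ is unmatched or active. If it is unmatched, all its channels in $G_t$ are marked. If it is active, the scanning rule has already processed its first $\min\{d_m(t),\theta\}$ links. In both cases those links avoid $C$, so the displayed sum is at most $\Delta$.

Every gateway that scans position $\theta+1$ in this search contributes $\theta$ to the sum. There are thus at most $\Delta/\theta$ such scans. Position $1$ is scanned at most $J$ times. Summing over $\theta$ proves the lemma. ∎

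Under Assumption 1, Theorem 1 gives $\mathbb EK\le M\ln(eJ)$. On the event of Lemma 3, $S=O(J\log^2M)$. Outside it, the running time is $O(M^4\log^2M)$, which adds $O(1)$ to the expectation. Lemma 2 gives the first bound.

The second bound follows from Lemma 2, Theorem 2 and $S\le J^2$.

For the lower bound, set all queues to zero and give $J-1$ gateways delay $1$ on every channel. Let each of the other $n_0=(M-J+1)J$ delays independently equal $1$ with probability $1/n_0$, and $2$ otherwise.

With probability at least $1/4$, all $n_0$ of them equal $2$. A correct algorithm must then read each one that its output does not use, since changing an unread one to $1$ would make the output suboptimal. This requires at least $n_0-J\ge MJ/2$ reads. ∎

## Appendix E: Proof of Theorem 4

*Construction.* Let the parts be $A$, $B$ and $B'$, where $|B|=|B'|=n$ and

$$A=\{a_{u,i}:0\le u<r,\ 1\le i\le n\}.$$

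The channels are the disjoint union of $B$, $B'$ and $\{1,\dots,n\}$. Call the pairs $(u,i)$ *stages*, and order them lexicographically.

For each $u$, put $o=u(n+1)$ and create the following batch of $5n-1$ gateways.

| Gateway | Channels of its good links | Queue | Stage |
|---|---|---|---|
| $x_b$, $b\in B$ | $b$ and its neighbors in $B'$ | $o+n$ | $(u,1)$ |
| $x_{b'}$, $b'\in B'$ | $b'$ and each $i$ with $a_{u,i}$ adjacent to $b'$ | $o+n$ | $(u,1)$ |
| $y_i$, $1\le i\le n$ | $i$ | $o+i-1$ | $(u,1)$ |
| $z_i$, $1\le i<n$ | $i$ | $o+n$ | $(u,i+1)$ |
| $s_i$, $1\le i\le n$ | The neighbors of $a_{u,i}$ in $B$ | $o+i$ | $(u,i)$ |

All other links are *bad*.

Within batch $u$, let $T(u,i)$ consist of all gateways $x$, together with $z_1,\dots,z_{i-1}$ and $y_i,\dots,y_n$. This set has $J$ members. Its total queue $w(u,i)$ is positive and increases strictly with the stage. Give every gateway of stage $(u,i)$ the training time $c_m=w(u,i)$.

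Put $\sigma=40MJ$ and $\gamma=1/(8\sigma)$. All downlinks and all good uplinks have mean $1$. Interference lowers the mean of each bad uplink to $1/(16\sigma^2MJ)$.

*Effect of fading.* A unit exponential lies outside $[1/\sigma,\sigma]$ with probability at most $2/\sigma$. So with probability at least $0.9$, all $2MJ$ normalized fading variables lie in this interval. Assume this event.

Since $x\le\log_2(1+x)\le2x$ on $[0,1]$, every good link has delay in $[c_m,c_m+1/4]$. Every bad link has delay at least $MJ$. No schedule has weight above $MJ$, so a schedule with a bad link has nonnegative value.

*Schedules of good links.* Let $(u,i)$ be the latest stage among the gateways of such a schedule. Its latency is at least $w(u,i)$.

Among gateways of stage at most $(u,i)$, exactly $J$ have a queue of at least $o+i$. They form the set

$$T^*=\big(T(u,i)\setminus\{y_i\}\big)\cup\{s_i\},$$

whose weight is $w(u,i)+1$. Queues are integers, so every other set of $J$ of these gateways has weight at most $w(u,i)$.

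The schedule can therefore have negative value only if it selects $T^*$. If it does, its value is at most $-3/4$.

Suppose $T^*$ is matched by good links. Its gateways $y$ and $z$ occupy all numbered channels except $i$. Gateway $s_i$ takes a channel $b\in B$ adjacent to $a_{u,i}$. Then $x_b$ must take some $b'\in B'$ adjacent to $b$. In turn, $x_{b'}$ must take a numbered channel, which can only be $i$. Hence $a_{u,i},b,b'$ form a triangle.

Conversely, such a triangle supplies these three links, and every other gateway of $T^*$ takes its own channel. This proves the gap.

*Consequence.* Given an $N$-vertex graph, set $n=\lceil N^\alpha\rceil$ and $r=\lceil N/n\rceil$. Form the usual tripartite graph on three copies of its vertices, each padded to size $rn$. Split the second and third copies into $r$ blocks of size $n$.

For each of the $r^2$ pairs of blocks, build the network, sample its fading and run the supposed algorithm. Accept if some returned schedule uses only good links and has negative value.

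Such a schedule proves that a triangle exists, whatever the fading, because every delay is at least the training time. If a triangle exists, the network for its pair of blocks causes acceptance with probability at least $0.9$. The total expected time is

$$O(r^2Nn^{2-\epsilon})=O(N^{3-\alpha\epsilon}),$$

which contradicts the BMM hypothesis. ∎

## References

[1] X. Deng, J. Li, C. Ma, K. Wei, L. Shi, M. Ding, and W. Chen, "Low-latency federated learning with DNN partition in distributed industrial IoT networks," *IEEE J. Sel. Areas Commun.*, 2023. arXiv:2210.14700.

[2] M. J. Neely, *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool, 2010.

[3] T. Huang, W. Lin, W. Wu, L. He, K. Li, and A. Y. Zomaya, "An efficiency-boosting client selection scheme for federated learning with fairness guarantee," *IEEE Trans. Parallel Distrib. Syst.*, 2021. arXiv:2011.01783.

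[4] M. Minoux, "Solving combinatorial problems with combined min-max-min-sum objective and applications," *Math. Program.*, 1989.

[5] A. P. Punnen, "On combined minmax-minsum optimization," *Comput. Oper. Res.*, 1994.

[6] P. Sankowski, "Faster dynamic matchings and vertex connectivity," in *Proc. SODA*, 2007.

[7] U. Pferschy, "The random linear bottleneck assignment problem," *RAIRO Oper. Res.*, 1996.

[8] R. Beier and B. Vöcking, "Random knapsack in expected polynomial time," *J. Comput. Syst. Sci.*, 2004.

[9] H. Röglin, "Smoothed analysis of Pareto curves in multiobjective optimization," arXiv:2010.11064, 2020.

[10] S. Dahlgaard, "On the hardness of partially dynamic graph problems and connections to diameter," in *Proc. ICALP*, 2016. arXiv:1602.06705.

[11] B. Saha, V. Vassilevska Williams, Y. Xu, and C. Ye, "Fine-grained optimality of partially dynamic shortest paths and more," arXiv:2407.09651, 2024.

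[12] B. Bosek, D. Leniowski, P. Sankowski, and A. Zych, "Online bipartite matching in offline time," in *Proc. FOCS*, 2014.

[13] L. Lovász and M. D. Plummer, *Matching Theory*. North-Holland, 1986.

[14] V. Vassilevska Williams and R. Williams, "Subcubic equivalences between path, matrix, and triangle problems," *J. ACM*, 2018.

[15] P. Cui, Y. Liu, and D. P. Woodruff, "Combinatorial Boolean matrix multiplication in $n^3/2^{\Omega(\sqrt{\log n})}$ time," arXiv:2611.06717, 2026.

[16] J. L. Bentley, H. T. Kung, M. Schkolnick, and C. D. Thompson, "On the average number of maxima in a set of vectors and applications," *J. ACM*, 1978.

[17] A. Kamra, V. Misra, J. Feldman, and D. Rubenstein, "Growth codes: Maximizing sensor network data persistence," in *Proc. SIGCOMM*, 2006.

[18] C. Di, D. Proietti, I. E. Telatar, T. J. Richardson, and R. L. Urbanke, "Finite-length analysis of low-density parity-check codes on the binary erasure channel," *IEEE Trans. Inf. Theory*, 2002.
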